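# Any No-Regret Algorithm Can Learn in Matching Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a matching game, agents on two sides of a market are paired and then play a game with their partner. Athanasopoulos and Dimitrakakis learn an equilibrium of such a market by feeding optimistic estimates to the Gale–Shapley algorithm, and they ask how no-regret algorithms could be used instead. We give a black-box reduction. An agent on either side can run any single-agent adversarial bandit algorithm and keep its regret bound, up to additive terms, whatever the other agents do. The games may be general-sum and change over time, and actions may be hidden. The platform only runs Gale–Shapley $N$ times per step and makes a random run binding. This adds $O(T/N)$ regret over $T$ steps, and we prove that this cost is unavoidable. In fixed zero-sum markets, self-play approaches exact matching equilibria. Two variants give $\sqrt T$ matching instability for contextual games with any finite model class, and a reduction with constant overhead and $N=1$ for classical matching bandits.

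## 1 Introduction

Learning in games rests on a modular fact. Each player can secure low regret alone, with an algorithm of their choice, and if all players do so then their average play approaches an equilibrium [12]. Progress on the single-agent problem therefore carries over to games.

Learning in two-sided markets has lacked such a fact. The gap is most visible in *matching games*, where matched agents play a game, because the payoff from a partner changes as that partner learns. Athanasopoulos and Dimitrakakis [1] introduced this learning problem. They treated fixed zero-sum games with observed actions, using upper confidence bounds (UCB). As the main obstacle to going further, they identified the question of how no-regret learners should form preferences and interact with the Gale–Shapley (GS) algorithm [2].

Our answer is that an agent should rank its partners by *unmet demand*: how often its learner asks for each partner, minus how often the market supplies that partner.

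### 1.1 Related work

**Social games.** Matching equilibria are due to Jackson and Watts [3], and Garrido-Lucero and Laraki [4] study a version with commitment. When the games are known and zero-sum, GS applied to their values gives an equilibrium. The following example shows why an agent cannot simply treat GS as a bandit problem.

**Example 1.** There are three proposers and two receivers $a,a'$. The acceptable partners, in order, are
$$p_1:\ a,a'\qquad p_2:\ a\qquad p_3:\ a',a\qquad a':\ p_1,p_3 .$$
If $a$ holds the proposal of $p_1$, she hears only from $p_1$ and $p_2$. If she rejects it, then $p_1$ displaces $p_3$, who proposes to her. Her set of available arms thus depends on her own choice.

**Learning in two-sided matching.** Following [5, 6], most algorithms use confidence bounds or explicit exploration. Jagadeesan et al. [7] introduced subset instability and showed that UCB-type algorithms transfer to markets. Later work covers linear models [8, 9] and preferences with a bounded number of changes [10]. Etesami and Srikant [11] analyze exponential weights for the proposers when the receivers know their preferences. We know of no earlier reduction for arbitrary learners on both sides.

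**Learning in games.** For a single zero-sum game, [13] analyzes UCB, and [14, 15] obtain last-iterate rates with hidden and with observed actions. These works involve no choice of partner.

**Tools.** Our proofs use several known ideas.

- Stability can be described through opportunity sets [19].
- Regret against rankings and pairwise switches comes from sleeping bandits [16, 17]. The phases in Theorem 3 follow the lower bound of [16].
- Ranking by unmet demand is a form of the greedy carpool rule [20, 21]. The version in Theorem 4 is a Blackwell argument [22].
- Replacing a fixed point by a uniformly random iterate appears in [23].
- Storing rewards in queues is a device from bandits with delayed feedback [24].

### 1.2 Contributions

**1) Reduction.** Learning in a matching game reduces to single-agent bandit learning (Theorem 1). The guarantee holds for each agent separately, on both sides, against arbitrary behavior of the others.

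**2) Number of GS runs.** The additive cost $T/N$ is necessary (Theorem 2). With one run per step, as in [1], a receiver can be forced into linear regret even when the games are fixed and zero-sum.

**3) Equilibrium and rates.** In fixed zero-sum markets, low regret implies approximate matching equilibrium for the averaged strategies, including the Nash condition that [1] relaxes (Proposition 1). For adversarial games we obtain regret $\tilde O(\mathbf{pa}\sqrt{(\mathbf m+\mathbf k)T})$, where the two sides have $\mathbf p,\mathbf a$ agents with $\mathbf m,\mathbf k$ actions. This is optimal up to logarithms when $\mathbf p=\mathbf a$ or $\mathbf m=\mathbf k$ (Theorem 3).

**4) Contextual games.** With observed actions, we bound a strengthening of the regret of [1] for adversarial contexts and any finite class of payoff models (Theorem 4).

**5) Classical markets.** With i.i.d. rewards and no actions, one GS run per step suffices, and the overhead does not depend on $T$ (Theorem 5).

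**Paper structure.** Section 2 fixes notation and Section 3 defines the problem. Section 4 gives the reduction, Section 5 states the results, and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries and Notation

**Notation.** We write $[n]=\{1,\dots,n\}$, $y_+=\max(y,0)$ and $z(S)=\sum_{c\in S}z(c)$. The $j$-th unit vector is $e_j$, and $\tilde O$ hides logarithmic factors.

The proposers form a set $\mathcal P$ of size $\mathbf p$ and have $\mathbf m$ actions each. The receivers form a set $\mathcal A$ of size $\mathbf a$ and have $\mathbf k$ actions each. For an agent $i$, let $k_i$ be its number of actions. Let $O_i$ be the opposite side together with $\bot$, which stands for being unmatched, and let $d_i=|O_i|$.

### 2.1 Two-player games

The payoff matrix of $i$ against $c$ is $A_{i,c}\in[-1,1]^{k_i\times k_c}$. Its *value* is $V_{i,c}=\max_x\min_y x^\top A_{i,c}y$, taken over mixed strategies. Every $y$ satisfies $\max_j e_j^\top A_{i,c}y\ge V_{i,c}$. The game is *zero-sum* if $A_{c,i}=-A_{i,c}^\top$, and then $V_{c,i}=-V_{i,c}$. We treat $\bot$ as a partner who pays a known constant $V_{i,\bot}\in[-1,1]$.

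A distribution over action pairs is an $\varepsilon$-*coarse correlated equilibrium* if neither player gains more than $\varepsilon$ by switching to a fixed action.

### 2.2 Two-sided matching

A *list* of agent $i$ is a strict ranking of $O_i$. Given all lists, GS returns a matching $\mathfrak m$ that is stable for them [2]. That is, no agent ranks $\bot$ above its partner, and no two agents rank each other above their partners.

The *menu* $D_i$ consists of $\mathfrak m(i)$ and everything that $i$ ranked below it. Stability says exactly that
$$\bot\in D_i\ \text{ for all } i,\qquad a\in D_p\ \text{ or }\ p\in D_a\ \text{ for all }(p,a)\in\mathcal P\times\mathcal A. \tag{1}$$

**Definition 1 (Subset instability [7]).** $\mathbf{SI}(\mathfrak m)$ is the minimum of $\sum_i\sigma_i$ over subsidies $\sigma\ge0$ such that the numbers $w_i=V_{i,\mathfrak m(i)}+\sigma_i$ satisfy
$$w_i\ge V_{i,\bot}\ \text{ for all } i,\qquad w_p\ge V_{p,a}\ \text{ or }\ w_a\ge V_{a,p}\ \text{ for all }(p,a). \tag{2}$$

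## 3 Problem Setting

### 3.1 Learning Problem

Each step $t\in[T]$ proceeds as follows.

1. A context $\xi_t$, possibly empty, is revealed.
2. For $s=1,\dots,N$, the agents submit lists and the platform runs GS. Agent $i$ receives a *view* $v_i^{t,s}$, consisting of the context, its list, its partner and the proposals it received. No games are played in these runs.
3. Each agent fixes a mixed strategy $x^t_{i,c}$ for each possible partner $c$, and the matrices $A^t_{i,c}$ are fixed.
4. The platform draws $s_t$ uniformly from $[N]$. The matching $\mathfrak m_t$ of that run is binding, and each agent is told only its partner. We write $v_i^t$ and $D_i^t$ for the view and menu of that run.
5. Matched agents draw actions independently from their strategies. Each observes only its own action and reward.

**Assumptions 1.**

- **A1.** Rewards lie in $[-1,1]$. Given everything drawn before it, the mean of a reward is the corresponding matrix entry.
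- **A2.** The contexts, the matrices, and the lists and strategies of other agents may be chosen by an adversary who knows the entire past.

For $N=1$ this is the protocol of [1] with hidden actions. If the platform executes the agents' algorithms, as [1] allows, the extra runs are internal computation.

### 3.2 Equilibrium

Given a matching $\mathfrak m$ and strategies $X$, let $U_i$ be the expected payoff of $i$. Let $\mathrm{BR}_i$ be the payoff of its best response to its partner's strategy.

**Definition 2 (Matching instability).** $\mathbf{MI}^+(\mathfrak m,X)$ is the minimum of $\sum_i\sigma_i$ over $\sigma\ge0$ such that $w_i=U_i+\sigma_i$ satisfies (2) and $w_i\ge \mathrm{BR}_i$ for all $i$.

In a zero-sum market, $\mathbf{MI}^+$ vanishes exactly at the matching equilibria of [3]. The matching instability $\mathbf{MI}$ of [1] requires only $w_i\ge V_{i,\mathfrak m(i)}$ in place of $w_i\ge\mathrm{BR}_i$, so $\mathbf{MI}\le\mathbf{MI}^+$. At step $t$, all these measures refer to the games of that step.

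### 3.3 Regret

An *option* of agent $i$ is a pair $(c,j)$ with $c\in O_i$ and $j\in[k_i]\cup\{\circ\}$. The symbol $\circ$ means that the agent uses its own strategy $x^t_{i,c}$. The payoffs of the options are
$$u_i^t(c,j)=e_j^\top A^t_{i,c}\,x^t_{c,i},\qquad u_i^t(c,\circ)=(x^t_{i,c})^\top A^t_{i,c}\,x^t_{c,i},$$
and we extend $u_i^t$ linearly to distributions. The agent's actual payoff is $U_i^t=u_i^t(\mathfrak m_t(i),\circ)$.

A *rule* $\phi$ maps each view to a distribution over options whose partner lies in that view's menu.

**Definition 3 (Regret).** For a finite class $\Phi_i$ of rules,
$$R_i=\max_{\phi\in\Phi_i}\sum_{t=1}^T\big[u_i^t(\phi(v_i^t))-U_i^t\big],\qquad R_T=\sum_i R_i .$$

Thus an agent can regret its actions, and it can regret having ranked a partner too low. Two classes are of particular interest.

- A *ranking rule* fixes some $\alpha(c)\in[k_i]\cup\{\circ\}$ for each $c$. It either always takes the assigned partner, or always takes the first menu element in a fixed ranking. With the chosen partner $c$ it plays $\alpha(c)$. There are at most $(2d_ik_i)^{d_i}$ such rules.
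- A *switching rule* $\phi_{b,c,j,j'}$ acts only when the assigned partner is $b$. It then takes $(c,j)$ if $c$ is in the menu, and $(b,j')$ otherwise. With any other assigned partner $b'$ it takes $(b',\circ)$. There are at most $d_i^2(k_i+1)^2$ such rules.

**Proposition 1.** The following statements hold on every sample path.

1. *(Arbitrary games.)* Let $E_{i,c}=\{t:c\in D_i^t\}$. Then $E_{p,a}\cup E_{a,p}=[T]$ for every pair. With switching rules, every $j$ satisfies
$$\sum_{t\in E_{i,c}}\big[u_i^t(c,j)-U_i^t\big]\le d_iR_i .$$
If the games are fixed and $(p,a)$ is matched $n\ge 1$ times, the average of its joint action distributions is a $\max(R_p,R_a)/n$-coarse correlated equilibrium.
2. *(Zero-sum games, possibly changing.)* Suppose that for each $i$ some mixture of rules in $\Phi_i$ always picks a menu partner of largest current value and a maximin strategy against it. Then $\sum_t\mathbf{SI}(\mathfrak m_t)\le R_T$.
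3. *(Fixed zero-sum games.)* Let $\bar x_{i,c}$ be the average of $x^t_{i,c}$ over the steps at which $i$ is matched to $c$. Then $\sum_t\mathbf{MI}^+(\mathfrak m_t,\bar X)$ is at most $2R_T$ for ranking rules, and at most $3(\sum_id_i^2)\max_iR_i$ for switching rules.

## 4 The Reduction

We fix an agent and drop its index.

**The single-agent problem.** At each step a *learner* holds a rule $\rho_t$, which gives the law of its choice for every view. An environment that knows the past and $\rho_t$ chooses a view $v_t$. It also chooses reward distributions on $[-1,1]$ for the options, with means $\tilde u_t$. An option $o_t\sim\rho_t(v_t)$ is drawn, and the learner observes $v_t$, $o_t$ and the reward. The learner has *regret bound $B$ for $\Phi$* if, in every environment,
$$\mathbb E\max_{\phi\in\Phi}\sum_{t=1}^T\big[\tilde u_t(\phi(v_t))-\tilde u_t(o_t)\big]\le B .$$
This is the usual adversarial contextual bandit problem with sleeping arms. We use the learner only by evaluating $\rho_t$ and by giving it feedback.

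**Algorithm 1 (Balance-GS), one step of one agent.**

1. Let $\rho$ be the learner's current rule. Set $z(c)=0$ for all $c\in O$.
2. For $s=1,\dots,N$:
   - submit a list that sorts $O$ by decreasing $z$;
   - receive the view $v^s$, with partner $b^s$;
   - for every $c$, add $\sum_j\rho(c,j\mid v^s)-\mathbf 1[c=b^s]$ to $z(c)$.
3. Set $\mu(c)=|\{s:b^s=c\}|/N$ and $\nu(s,c,j)=\rho(c,j\mid v^s)/N$. Write $\nu(c,j)$ and $\nu(c)$ for the marginals.
4. For every $c$, fix the strategy $x_c(j)\propto\nu(c,j)$ for $j\in[k]$. Use the uniform strategy if these weights all vanish.
5. Learn the binding partner $b$. With probability $\min\{1,\nu(b)/\mu(b)\}$ set $\tilde c=b$. Otherwise draw $\tilde c$ proportionally to $(\nu-\mu)_+$. Then draw $(\tilde s,\tilde j)$ from $\nu$ conditioned on $\tilde c$.
6. If $\tilde c=b$ and $\tilde j\ne\circ$, play $\tilde j$. Otherwise play a fresh draw from $x_b$. Receive the reward $r$.
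7. Give the learner the view $v^{\tilde s}$ and the option $(\tilde c,\tilde j)$. Report the reward $r$ if $\tilde c=b$, and the reward $1$ otherwise.

Here $\nu$ is the learner's demand and $\mu$ is the market's supply. The learner can ask only for partners ranked weakly below the assigned one. Each update therefore moves mass from a larger score to smaller ones, which keeps $z$ bounded and makes demand nearly equal to supply. Lines 5–7 then present the market's choice to the learner as its own.

## 5 Results

**Theorem 1.** Suppose agent $i$ runs Algorithm 1 with a learner that has regret bound $B$ for $\Phi_i$. Then, for all games and all behavior of the other agents,
$$\mathbb E[R_i]\le B+2\sqrt{2T\ln|\Phi_i|}+\frac{d_i^2\,T}{2N}.$$

Applying the theorem to singleton classes shows that expected regret against each fixed rule transfers without the middle term. The last term cannot be removed.

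**Theorem 2.** There is a market with five agents and fixed zero-sum games, and a class of six rules for one receiver $a$, with the following property. For every $N$ and every algorithm of $a$, the other agents can force
$$\mathbb E[R_a]\ge \frac{T}{18N}.$$
The six rules select only agents who actually proposed to $a$.

So for a fixed market size, order $\sqrt T$ runs per step are necessary and sufficient for an individual $O(\sqrt T)$ guarantee. Taking Exp4-IX [18] as the learner gives explicit rates.

**Corollary 1.** With Exp4-IX, $|\Phi_i|\ge2$ and $N\ge d_i^2\sqrt T$,
$$\mathbb E[R_i]\le 9\sqrt{d_i(k_i+1)\,T\ln|\Phi_i|}.$$
If all agents use ranking rules, then $\mathbb E[R_T]=\tilde O(\mathbf{pa}\sqrt{(\mathbf m+\mathbf k)T})$. With switching rules, $\mathbb E[R_i]=\tilde O(\sqrt{d_ik_iT})$, and the running time is polynomial in $d_i$, $k_i$, $N$ and $T$.

By Proposition 1, agents who never see their partner's action approach an exact matching equilibrium of a fixed zero-sum market at rate $T^{-1/2}$ on average. For fixed preferences, optimism has a better dependence on the number of agents [7]. Once the games may change, even a central algorithm needs our dependence.

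**Theorem 3.** Let $\mathbf p\le\mathbf a$, $\mathbf a\ge20$ and $T\ge\mathbf a^2\mathbf m$. Consider any $N$ and any algorithm that controls all agents and observes all actions and rewards. There are outside options and a sequence of zero-sum games, fixed in advance, for which the regret against ranking rules satisfies
$$\mathbb E[R_T]\ge \frac{\mathbf{pa}\sqrt{\mathbf mT}}{26000}.$$
The same holds with the two sides exchanged.

We next return to the information model of [1] and measure instability at the strategies actually played.

**Theorem 4.** Suppose the platform observes actions and rewards and prescribes the strategies. Let the contexts be arbitrary. Suppose the matrices of agent $i$ at step $t$ are $f_i^\star(\xi_t)$, where $f_i^\star$ lies in a known finite class $\mathcal F_i$ with $|\mathcal F_i|\ge2$. Then some algorithm achieves
$$\mathbb E\sum_{t=1}^T\mathbf{MI}^+(\mathfrak m_t,X_t)\le 9\sum_i\sqrt{d_i\,\mathbf{mk}\,T\ln|\mathcal F_i|}.$$
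It computes Nash equilibria of auxiliary bimatrix games. For $\mathbf{MI}$, the same bound holds with linear programs in their place.

No linearity or other structure of $\mathcal F_i$ is needed, and the games need not be zero-sum.

Finally, in the classical model of [6, 7], the extra runs can be dropped.

**Theorem 5.** Let $\mathbf m=\mathbf k=N=1$. Suppose the rewards of $i$ from $c$ are i.i.d. with mean $V_{i,c}$, are independent of all other rewards, and are seen only by $i$. Suppose a learner for these reward distributions has expected regret at most $B_i$ against the best arm of each menu, for every adaptive sequence of $T$ menus. Then agent $i$ can use this learner to guarantee, whatever the others do,
$$\mathbb E\sum_{t=1}^T\Big[\max_{c\in D_i^t}V_{i,c}-V_{i,\mathfrak m_t(i)}\Big]\le B_i+d_i(d_i+1).$$
If all agents do so, then $\mathbb E\sum_t\mathbf{SI}(\mathfrak m_t)\le\sum_i\big(B_i+d_i(d_i+1)\big)$.

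The bound $B_i$ may depend on the instance, so logarithmic guarantees transfer as well.

## 6 Conclusion and Future Work

Matching games admit the same division of labor as ordinary games. Each agent secures low regret alone, and the stability of GS turns these individual guarantees into a guarantee for the market.

Three limitations suggest further work. First, in general-sum games we rule out blocking by security strategies, or against the partner's current strategy. Blocking by an arbitrary equilibrium, as in [3], is a stronger requirement that we do not address. Second, low regret does not imply that following the algorithm is optimal for a patient strategic agent. Third, our rates use a platform, and we do not know whether they survive when every proposal takes a full step.

## References

1. A. Athanasopoulos and C. Dimitrakakis. Learning in matching games with bandit feedback. arXiv:2506.03802.
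2. D. Gale and L. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 1962.
3. M. Jackson and A. Watts. Social games: matching and the play of finitely repeated games. *Games and Economic Behavior*, 2010.
4. F. Garrido-Lucero and R. Laraki. Stable matching games. arXiv:2008.01680.
5. S. Das and E. Kamenica. Two-sided bandits and the dating market. IJCAI, 2005.
6. L. Liu, H. Mania and M. Jordan. Competing bandits in matching markets. AISTATS, 2020.
7. M. Jagadeesan, A. Wei, Y. Wang, M. Jordan and J. Steinhardt. Learning equilibria in matching markets from bandit feedback. arXiv:2108.08843.
8. Y. Min, T. Wang, R. Xu, Z. Wang, M. Jordan and Z. Yang. Learn to match with no regret: reinforcement learning in Markov matching markets. arXiv:2203.03684.
9. S. Lin, S. Mauras, V. Perchet and N. Merlis. Adaptive bandit algorithms for contextual matching markets. arXiv:2605.28290.
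10. D. Muthirayan, C. Maheshwari, P. Khargonekar and S. Sastry. Competing bandits in time varying matching markets. arXiv:2210.11692.
11. S. R. Etesami and R. Srikant. Decentralized and uncoordinated learning of stable matchings: a game-theoretic approach. arXiv:2407.21294.
12. N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
13. B. O'Donoghue, T. Lattimore and I. Osband. Matrix games with bandit feedback. arXiv:2006.05145.
14. C. Fiegel, P. Ménard, T. Kozuno, M. Valko and V. Perchet. The harder path: last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. ICML, 2025.
15. S. Hait, P. Li, H. Luo and M. Zhang. Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363.
16. R. Kleinberg, A. Niculescu-Mizil and Y. Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 2010.
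17. P. Gaillard, A. Saha and S. Dan. One arrow, two kills: an unified framework for achieving optimal regret guarantees in sleeping bandits. arXiv:2210.14998.
18. G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.
19. J. Hatfield and P. Milgrom. Matching with contracts. *American Economic Review*, 2005.
20. R. Fagin and J. Williams. A fair carpool scheduling algorithm. *IBM Journal of Research and Development*, 1983.
21. D. Coppersmith, T. Nowicki, G. Paleologo, C. Tresser and C. W. Wu. The chairman assignment problem revisited. *ACM Transactions on Algorithms*, 2011.
22. D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.
23. B. H. Zhang, I. Anagnostides, G. Farina and T. Sandholm. Efficient Φ-regret minimization with low-degree swap deviations in extensive-form games. NeurIPS, 2024.
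24. P. Joulani, A. György and C. Szepesvári. Online learning under delayed feedback. ICML, 2013.

## Appendix Outline

- **Appendix A** proves Proposition 1.
- **Appendix B** proves Theorem 1 and Corollary 1.
- **Appendices C and D** prove the lower bounds, Theorems 2 and 3.
- **Appendices E and F** prove the two variants, Theorems 4 and 5.

## A Proof of Proposition 1

By (1), the subsidies $\sigma_i=\max_{c\in D_i}V_{i,c}-V_{i,\mathfrak m(i)}$ are feasible in Definition 1. Hence
$$\mathbf{SI}(\mathfrak m_t)\le\sum_i\Big[\max_{c\in D^t_i}V^t_{i,c}-V^t_{i,\mathfrak m_t(i)}\Big]. \tag{3}$$

• *Case 1.* The covering statement is (1). The displayed sum equals the sum over $b\in O_i$ of the regrets against $\phi_{b,c,j,\circ}$. The equilibrium statement is the regret bound against the rules $\phi_{b,b,j,j}$.

• *Case 2.* The assumed mixture earns at least $\max_{c\in D_i^t}V^t_{i,c}$ at each step, and the regret against a mixture is at most $R_i$. Payoffs and values both cancel within each matched pair, so $\sum_iU_i^t=\sum_iV^t_{i,\mathfrak m_t(i)}$. Sum over agents and apply (3).

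• *Case 3.* Let $n_{p,a}$ count the steps at which $(p,a)$ is matched. Let $G_{p,a}=\mathrm{BR}_p+\mathrm{BR}_a$, evaluated at $(\bar x_{p,a},\bar x_{a,p})$. Since $\mathrm{BR}_i\ge V_{i,\mathfrak m(i)}$, adding $\mathrm{BR}_i-U_i$ to subsidies that are feasible for $\mathbf{SI}$ makes them feasible for $\mathbf{MI}^+$. Therefore
$$\sum_t\mathbf{MI}^+(\mathfrak m_t,\bar X)\le\sum_t\mathbf{SI}(\mathfrak m_t)+\sum_{p,a}n_{p,a}G_{p,a}. \tag{4}$$

For ranking rules, Case 2 bounds the first sum by $R_T$. For the second, let every agent keep its partner $c$ and best respond to $\bar x_{c,i}$. The regrets against these rules add up to $\sum n_{p,a}G_{p,a}$, because the actual payoffs cancel. So this sum is also at most $R_T$.

For switching rules, let $R=\max_iR_i\ge0$. The same argument, applied to one pair, gives $n_{p,a}G_{p,a}\le2R$. Now fix $i,b,c$, and let $E$ be the set of steps with $\mathfrak m_t(i)=b$ and $c\in D_i^t$. Mixing $\phi_{b,c,j,j'}$ over maximin strategies gives
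$$|E|\,(V_{i,c}-V_{i,b})\le R+\sum_{t:\,\mathfrak m_t(i)=b}(U_i^t-V_{i,b}).$$
The last sum is zero if $b=\bot$. Otherwise it is at most $R$, by the regret of $b$ against keeping $i$ and playing a maximin strategy. By (3), $\sum_t\mathbf{SI}(\mathfrak m_t)\le2R\sum_id_i^2$. Since $2\mathbf{pa}\le\sum_id_i^2$, the claim follows from (4). ∎

## B Proof of Theorem 1

### B.1 Demand and supply

**Lemma 1.** Whatever lists the others submit, $\delta:=\sum_c(\nu(c)-\mu(c))_+\le d^2/(4N)$.

*Proof.* Let $g(h)=h(d-h)$. We show by induction over the runs that $z(S)\le g(|S|)$ for all $S\subseteq O$. This holds at $z=0$.

Consider a run with assigned partner $b$. It raises $z(S)$ by at most $1$, and it raises it only if $b\notin S$ and some $c\in S$ lies in the menu. In that case $z(c)\le z(b)$ before the update. With $h=|S|$,
$$2z(S)\le z(S\cup\{b\})+z(S\setminus\{c\})\le g(h+1)+g(h-1)=2g(h)-2 .$$
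So $z(S)\le g(h)$ still holds after the update.

After the last run, $z=N(\nu-\mu)$. Take $S=\{c:z(c)>0\}$ and use $g\le d^2/4$. ∎

### B.2 Main theorem

Let $\mathbb E_t$ and $\Pr_t$ condition on everything before the draw of $s_t$. This fixes $\mu$, $\nu$, the views $v^1,\dots,v^N$ and the payoffs $u^t$.

• *Step 1: The coupling.* The binding partner $b$ has law $\mu$. By line 5,
$$\Pr\nolimits_t(b=\tilde c=c)=\min\{\mu(c),\nu(c)\},\qquad \Pr\nolimits_t(\tilde c=c)=\nu(c).$$
Hence $(\tilde s,\tilde c,\tilde j)$ has law $\nu$. In other words, $\tilde v_t=v^{\tilde s}$ is the view of a uniformly random run, and given $\tilde s$ the option $\tilde o_t=(\tilde c,\tilde j)$ has law $\rho(\tilde v_t)$.

The agent's real action has law $x_b$ given $s_t$, as the protocol requires. Indeed, conditioned on $\tilde c=b$ and $\tilde j\neq\circ$, the law of $\tilde j$ is $x_b$ by line 4. In all other cases the agent samples from $x_b$.

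• *Step 2: The learner's environment.* Let $\lambda_c=\min\{1,\mu(c)/\nu(c)\}$, with $\lambda_c=1$ if $\nu(c)=0$. Given $\tilde c$, the pair $(\tilde s,\tilde j)$ is independent of $s_t$. So given $(\tilde s,\tilde c,\tilde j)=(s,c,j)$, the event $b=c$ has probability $\lambda_c$. On that event the partner's action is an independent draw from its strategy. The reported reward therefore has conditional mean
$$\tilde u_t(c,j)=\lambda_c\,u^t(c,j)+1-\lambda_c\ \ge\ u^t(c,j). \tag{5}$$

Thus the view, option and reward are generated exactly as in the single-agent problem. All other variables of the step can be regarded as sampled afterwards by the environment, from their conditional law. So the bound $B$ applies with the means $\tilde u_t$.

• *Step 3: Comparing payoffs.* Line 4 gives $\sum_{j\in[k]\cup\{\circ\}}\nu(c,j)u^t(c,j)=\nu(c)u^t(c,\circ)$. Together with (5) and $u^t\ge-1$, this yields
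$$\mathbb E_t[\tilde u_t(\tilde o_t)]=\sum_c\min\{\mu(c),\nu(c)\}\,u^t(c,\circ)+\delta\le \mathbb E_t[U^t]+2\delta. \tag{6}$$

• *Step 4: Summation.* By (5), the regret against $\phi$ is at most
$$\sum_t\big[u^t(\phi(v^t))-u^t(\phi(\tilde v_t))\big]+\sum_t\big[\tilde u_t(\phi(\tilde v_t))-\tilde u_t(\tilde o_t)\big]+\sum_t\big[\tilde u_t(\tilde o_t)-U^t\big], \tag{7}$$
where $v^t$ is the binding view.

The views $v^t$ and $\tilde v_t$ have the same conditional law. So the first sum is a martingale with increments in $[-2,2]$. By Hoeffding's lemma, its expected maximum over $\Phi$ is at most $2\sqrt{2T\ln|\Phi|}$. The expected maximum of the second sum is at most $B$ by Step 2. The third sum has expectation at most $d^2T/(2N)$ by (6) and Lemma 1. ∎

### B.3 Proof of Corollary 1

We include the analysis of Exp4-IX [18] in the form we need.

**Lemma 2.** For $K$ options and any finite class $\Phi$ with $|\Phi|\ge2$, there is a learner with $B\le7\sqrt{KT\ln|\Phi|}$ whose rule is always a mixture of rules in $\Phi$.

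*Proof.* Use the losses $\ell_t=(1-r_t)/2\in[0,1]$, with means $\bar\ell_t(o)$. Write $\rho_t(o)$ for $\rho_t(o\mid v_t)$, and set
$$\hat\ell_t(o)=\frac{\ell_t\,\mathbf 1[o=o_t]}{\rho_t(o)+\eta}.$$
Let $\rho_t$ mix the rules with weights proportional to $\exp(-\eta\sum_{\tau<t}\hat\ell_\tau(\phi(v_\tau)))$. The exponential weights inequality for nonnegative losses and Jensen's inequality give, for every $\phi$,
$$\sum_t\big[\hat\ell_t(\rho_t)-\hat\ell_t(\phi(v_t))\big]\le\frac{\ln|\Phi|}{\eta}+\frac\eta2\sum_t\sum_o\rho_t(o)\hat\ell_t(o)^2 .$$
Condition on the past and the environment's choices at step $t$. Then $\hat\ell_t(\rho_t)$ has mean at least $\bar\ell_t(\rho_t)-\eta K$, and the inner sum on the right has mean at most $K$.

With $y=\eta\ell_t/\rho_t(o_t)$ we have $\eta\hat\ell_t(o_t)\le y/(1+y)\le\ln(1+y)$. So $e^{\eta\hat\ell_t(o)}$ has conditional mean at most $1+\eta\bar\ell_t(o)$. By convexity, $\exp\big(\eta\sum_{\tau\le t}(\hat\ell_\tau-\bar\ell_\tau)(\phi(v_\tau))\big)$ is a supermartingale. Hence
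$$\mathbb E\max_\phi\sum_t(\hat\ell_t-\bar\ell_t)(\phi(v_t))\le\frac{\ln|\Phi|}{\eta}.$$
The regret in losses is therefore at most $2\ln|\Phi|/\eta+\frac32\eta KT$. Optimizing $\eta$ and converting to rewards gives $4\sqrt{3KT\ln|\Phi|}$. ∎

For the corollary, take $K=d(k+1)\ge4$. The three terms of Theorem 1 are at most $7$, $1.5$ and $0.5$ times $\sqrt{KT\ln|\Phi|}$. The remaining claims follow from the sizes of the two classes. ∎

## C Proof of Theorem 2

Use the agents of Example 1. Receiver $a$ has one action and $V_{a,\bot}=0$. Each proposer has two actions, which pay the receiver $0$ and $1$. For each ordering of the three proposers, one rule takes the first who proposed to $a$, or $\bot$ if nobody did.

In runs $1,\dots,N-1$ nobody proposes to $a$, so these runs contribute no regret. For run $N$, assign the roles $p_1,p_2,p_3$ to the proposers uniformly at random, afresh at each step, and let them submit the lists of Example 1. The proposer in role $p_2$ pays $1$, and the other two pay $0$.

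Condition on the list of $a$ in run $N$, which is independent of the roles. Let $q$ be the probability that she ranks $p_1$ above both $p_2$ and $\bot$. On this event she receives proposals from $p_1$ and $p_2$. Otherwise she receives proposals from all three. A uniformly random rule therefore earns $q/2+(1-q)/3=1/3+q/6$.

She earns $1$ only if she ends with $p_2$. This requires that $p_2$ is first on her list, which has probability at most $1/3$. If some proposer is acceptable to her, then $q\ge1/3$, because $p_1$ may be first on her list. The expected difference is then at least $1/18$. If no proposer is acceptable, she earns $0$ and the difference is $1/3$.

Run $N$ is binding with probability $1/N$, and the best rule earns at least the average. Summing over the steps gives $T/(18N)$. ∎

## D Proof of Theorem 3

• *Step 1: The games.* Let $L=\lfloor\mathbf a/20\rfloor$, $n=\min(\mathbf p,L)$ and $\varepsilon=\frac1{50}\sqrt{\mathbf{am}L/T}$. Split the horizon into $L$ phases of length at most $2T/L$. Rewards are $\pm1$ and opposite for the two partners. An agent's *gain* is its payoff minus its outside option.

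All receivers, and $n$ *active* proposers, have outside option $-\varepsilon$. The other proposers have outside option $\varepsilon$ and constant payoff $\varepsilon$. Their matches give zero gain to both partners, so we ignore them.

In each phase, each active $p$ independently receives a *hidden* partner $a_p$ and a hidden action $j_p$. The action is uniform, and the partner is uniform among those not used by $p$ before. His hidden partners from earlier phases are *retired* for him. All his other pairs, including the current hidden one, are *live*. Payoffs do not depend on the receiver's action:

| Situation | Payoff of $p$ | Gain of $p$ | Gain of $a$ |
|---|---|---|---|
| Retired pair | $2\varepsilon$ | $3\varepsilon$ | $-\varepsilon$ |
| Partner $a_p$ and action $j_p$ | $0$ | $\varepsilon$ | $\varepsilon$ |
| Otherwise | $-\varepsilon$ | $0$ | $2\varepsilon$ |

• *Step 2: The comparison rules.* An active $p$ ranks his $L$ hidden partners in order of phase, followed by $\bot$, and plays their hidden actions. This rule gains $3\varepsilon$ if his menu contains a retired partner. Otherwise it gains $\varepsilon$ if the menu contains $a_p$, and $0$ if not.

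A receiver ranks first the active proposers for whom she is never hidden, followed by $\bot$. This rule gains $2\varepsilon$ if her menu contains one of them, and $0$ otherwise.

• *Step 3: The regret of one step.* Let $S$ be the set of receivers $a$ whose menu contains an active proposer forming a live pair with her. Let $p(a)$ be the first such proposer in a fixed order. Define:

- $H$, the number of active $p$ with $a_p\in S$;
- $F$, the number of $a\in S$ who are hidden for $p(a)$ in a later phase;
- $M$ and $M'$, the numbers of live and of retired matched pairs.

Note that $M\le\min(|S|,n)$.

If $a_p\notin S$, then $a_p\in D_p$ by (1). So the proposers' rules gain at least $\varepsilon(n-H)+2\varepsilon M'$. At most $H$ receivers $a\in S$ are currently hidden for $p(a)$, so the receivers' rules gain at least $2\varepsilon(|S|-H-F)$. The actual total gain is $2\varepsilon(M+M')$. The regret of the step is therefore at least
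$$\varepsilon\,\big(n-3H+2|S|-2F-2M\big). \tag{8}$$

• *Step 4: Bounding $F$ and $H$.* In phase $l$, given the past, a receiver becomes hidden for a given proposer later with probability at most $(L-l)/(\mathbf a-l)\le1/20$. Hence $\mathbb EF\le\mathbb E|S|/20$.

Fix an active $p$. Condition on the earlier phases and on the current hidden choices of the other proposers. Then $\theta=(a_p,j_p)$ is uniform on a set $\Theta$ of size at least $0.95\,\mathbf{am}$. Let $P_\theta$ be the law of the transcript of the phase. Let $P_0$ be its law when $p$ has no hidden action in this phase.

One play of $\theta$ contributes at most $\varepsilon^2$ to $\mathrm{KL}(P_0\|P_\theta)$, and $p$ plays at most $2T/L$ times. The chain rule, Pinsker's inequality and Jensen's inequality give
$$\frac1{|\Theta|}\sum_\theta\mathrm{TV}(P_0,P_\theta)\le\sqrt{\frac{T\varepsilon^2}{L|\Theta|}}\le\frac1{40}.$$

Under this conditioning, $S$ is a function of the transcript. Let $\psi\in[0,1]$ be the fraction of the live partners of $p$ that lie in $S$. Changing measure twice gives
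$$\Pr(a_p\in S)\le\mathbb E_0\psi+\tfrac1{40}\le\mathbb E\psi+\tfrac1{20}.$$
Since $\psi\le|S|/(\mathbf a-L)\le|S|/(19n)$, summing over $p$ gives $\mathbb EH\le\mathbb E|S|/19+n/20$.

• *Step 5: Conclusion.* Using $M\le\min(|S|,n)$, the expectation of (8) is at least
$$\varepsilon\big(0.85\,n+1.74\,\mathbb E|S|-2\,\mathbb EM\big)\ge\varepsilon(0.85-0.26)\,n\ge\varepsilon n/2 .$$
Hence $\mathbb E[R_T]\ge\varepsilon nT/2$ on average over the hidden choices, and so for some fixed sequence of games. The bounds $n\ge\mathbf p/40$ and $L\ge\mathbf a/40$ give the stated constant. The only property of GS that we used is (1), so the sides can be exchanged. ∎

## E Proof of Theorem 4

We balance demand and supply over matrix entries instead of partners. The *cells* of agent $i$ are $\bot$ and the triples $(c,j,j')$ of a partner and two actions. There are $K\le d_i\mathbf{mk}$ cells. Let $A^t\in[-1,1]^K$ list their mean rewards, and regard each $f(\xi_t)$ as such a vector. The platform keeps one learner from Lemma 2 for each agent, with cells as options, and takes $N=2T$.

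• *Step 1: One run.* Each agent has a score vector $z\in\mathbb R^K$, which is zero at the start of the step. For each pair $(p,a)$, let $(x_{p,a},x_{a,p})$ be a Nash equilibrium of the bimatrix game whose payoffs are the two agents' scores.

Let $q(c,x)$ be the distribution of the cell when $i$ plays $x$ against $x_{c,i}$. Let $q(\bot,x)$ be the point mass at $\bot$. Agent $i$ ranks $O_i$ by decreasing $\langle z,q(c,x_{i,c})\rangle$, and GS gives it a partner $b$ and a menu $D$. Put
$$q^s=q(b,x_{i,b}),\qquad \mathcal Q^s=\{q^s\}\cup\{q(c,e_j):c\in D,\ j\in[k_i]\}.$$
By the Nash property and the definition of the menu,
$$\langle z,q\rangle\le\langle z,q^s\rangle\quad\text{for all }q\in\mathcal Q^s. \tag{9}$$

The view is $(\xi_t,\mathcal Q^s)$. For $f\in\mathcal F_i$, the rule $\phi_f$ outputs a maximizer of $\langle f(\xi_t),q\rangle$ over $\mathcal Q^s$. The learner outputs a mixture $\rho^s$ of these distributions, and we add $\rho^s-q^s$ to $z$.

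• *Step 2: Balance.* By (9), $\langle z,\rho^s-q^s\rangle\le0$, so each run raises $\|z\|_2^2$ by at most $2$. Let $\mu$ and $\nu$ be the averages of $q^s$ and $\rho^s$ over the runs. Their total variation distance is
$$\delta=\frac{\|z\|_1}{2N}\le\sqrt{\frac K{2N}}=\frac12\sqrt{\frac KT}.$$

• *Step 3: Feedback.* Implement the matching and the strategies of a uniformly random run $s_t$. The observed cell has law $\mu$. Couple it with a cell $\tilde o\sim\nu$ as in line 5 of Algorithm 1, and draw $\tilde s$ with probability proportional to $\rho^{\tilde s}(\tilde o)$. Give the learner the view of run $\tilde s$ and the option $\tilde o$. Report the real reward if the two cells agree, and $1$ otherwise.

As in Appendix B.2, $\tilde s$ is uniform and $\tilde o\sim\rho^{\tilde s}$. With $\lambda_o=\min\{1,\mu(o)/\nu(o)\}$, the reported reward has mean $\tilde u_t(o)=\lambda_oA^t(o)+1-\lambda_o\ge A^t(o)$. Also $\langle\tilde u_t,\nu\rangle\le\langle A^t,\mu\rangle+2\delta$. Apply the decomposition (7) to the single rule $\phi_{f_i^\star}$, for which the first sum has mean zero. With
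$$\sigma_i^t=\max_{q\in\mathcal Q^{s_t}}\langle A^t,q\rangle-\langle A^t,q^{s_t}\rangle,$$
we obtain
$$\mathbb E\sum_t\sigma_i^t\le7\sqrt{KT\ln|\mathcal F_i|}+\sqrt{KT}\le9\sqrt{KT\ln|\mathcal F_i|}.$$

• *Step 4: Feasibility.* We have $\sigma_i^t\ge0$. The subsidized payoff $U_i+\sigma_i^t$ is at least $\mathrm{BR}_i$. It is also at least $\max_je_j^\top A^t_{i,c}x_{c,i}\ge V^t_{i,c}$ for every $c$ in the menu. By (1), the subsidies are feasible for $\mathbf{MI}^+$.

• *Step 5: Linear programs.* For $\mathbf{MI}$, treat the score matrix of $i$ against $c$ as a zero-sum game. Let $x_{i,c}$ be a maximin strategy of this game, and let $y_{i,c}$ be a minimax strategy of its opponent. Rank partners by the values of these games. Keep $q^s$ as the law of the actual play, and define the other elements of $\mathcal Q^s$ with $y_{i,c}$ in place of $x_{c,i}$.

Then $q^s$ scores at least the value of the game with $b$, and every other element scores at most that value. So (9) holds, and Steps 2 and 3 are unchanged. We still have $\sigma_i^t\ge0$ and $U_i+\sigma_i^t\ge V^t_{i,c}$ for every $c$ in the menu, including $c=b$. This is feasibility for $\mathbf{MI}$. ∎

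## F Proof of Theorem 5

• *Step 1: The algorithm.* For each $c\in O$, the agent keeps a queue of unused rewards, of length $Q(c)$ and initially empty. It submits a list that sorts $O$ by increasing $Q$. When assigned $b$, it appends the reward to the queue of $b$.

If that queue was empty, the step is *idle* and the agent does nothing more. Otherwise every queue in the menu is nonempty. The agent then shows the menu to the learner, removes the oldest reward from the queue of the chosen arm $\tilde c_t$, and reports it.

A stored reward influences nothing until it is reported, so we may regard it as drawn at that moment. The learner thus faces its usual problem with adaptive menus. We pad its run to $T$ calls with the menu $\{\bot\}$, which adds no regret.

• *Step 2: The queues stay short.* Let $g(h)=hd-h(h-1)/2$. We show by induction that $Q(S)\le g(|S|)$ for all $S\subseteq O$. Let $h=|S|$. A step raises $Q(S)$ by at most $1$, and only in the following two cases.

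In the first case, the step is idle and $b\in S$. The new value is $Q(S\setminus\{b\})+1\le g(h-1)+1\le g(h)$.

In the second case, $b\in S$ and the learner picks some $c\notin S$. Before the step we have $Q(c)\ge Q(b)$, so
$$2Q(S)\le Q(S\setminus\{b\})+Q(S\cup\{c\})\le g(h-1)+g(h+1)=2g(h)-1 .$$
By integrality $Q(S)\le g(h)-1$, so the bound survives the step. In particular, $Q(O)\le d(d+1)/2$ at all times.

• *Step 3: The regret.* At the end, the number of idle steps equals $Q(O)$. Every reward was either reported or is still stored, so
$$\sum_tV_{i,\mathfrak m_t(i)}=\sum_{t\text{ not idle}}V_{i,\tilde c_t}+\sum_cQ(c)V_{i,c}.$$
Since $|V_{i,c}|\le1$, the agent's regret exceeds the learner's by at most $2Q(O)\le d(d+1)$. The bound on subset instability follows from (3). ∎
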